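# Learning to Optimize without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an agent who looks only one period ahead learn to optimize when the optimal path wanders, trends or grows? Must her first guess be nearly correct? We study shadow price learning in the discounted quadratic regulator. Our agent knows the transition law and an upper bound on optimal growth. She updates by least squares with an enlarged gain, lowers the weight on new data when the state grows quickly, and redraws her beliefs when one observation dominates her sample. With i.i.d. shocks of finite variance, and from any initial belief, her decision errors almost surely become negligible relative to the largest state so far. If the optimal path has no explosive root, her undiscounted lifetime loss is finite, and her beliefs converge under an identification condition. Unit roots and polynomial trends are allowed. In stationary, identified problems she can also estimate the transition law, provided she knows the effect of her control or perturbs it. With the ordinary gain, beliefs can diverge at every discount factor above one half.

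JEL Classifications: C61; D83; D84

Key Words: Learning, Optimization, Shadow Prices, Unit Roots, Growth

## 1 Introduction

Many familiar decision problems have nonstationary solutions. A permanent income consumer lets her wealth follow a random walk, and a firm facing trending demand accumulates capital without bound. If learning is to justify the assumption that agents optimize, it should do so in these problems too.

Evans and McGough (2012), henceforth EM, introduce *shadow price learning* (SP-learning). Their agent forecasts the value of tomorrow's state, solves a two period problem, imputes a value to today's state, and regresses the imputed values on the states. Their main result, Proposition 2 of that paper, asserts that her beliefs converge to the optimal ones in a quadratic regulator problem. It requires that beliefs start near the solution and that a projection facility keep them there.

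The proof in EM uses bounded shocks and a stationary optimal state. Their assumptions do not imply stationarity: with discount factor $\beta$, the optimal state may grow by any factor below $\beta^{-1/2}$ per period. Moment matrices then need not converge, and the differential equation behind the proof is not defined.

We prove a learning theorem for this entire class of problems, taking the transition law as known. We keep the decision rule and the imputation of EM and change the regression in three ways.

- The gain is multiplied by a constant, which can be computed from $\beta$ and a bound on growth.
- New observations receive less weight when the state grows quickly.
- The projection facility is replaced by a restart rule that uses no knowledge of where the solution lies.

From any initial belief, the agent almost surely restarts only finitely often, and her decision errors vanish relative to the scale of the state. If the optimal path has no explosive root, the *undiscounted* sum of her losses is finite, and identified beliefs converge. Shocks need only a finite variance.

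Two further results complete the analysis. In stationary, identified problems we obtain global convergence, at nearly the square-root rate, when the transition law is estimated; an unknown control matrix requires a perturbation of the control. We also show that some change to the regression is necessary: with trending states, ordinary least squares can diverge from beliefs arbitrarily close to the solution.

Several lines of work are close to ours. Evans and McGough (2018) extend SP-learning to value function learning, Euler equation learning and market equilibrium. Zenner (1995) proves consistency of least squares learning with unit roots and trends, in a model of forecasting rather than control; see also Fourgeaud, Gourieroux and Pradel (1986). In adaptive control, Guo (1996) and Liu and Zhao (2026) obtain global results for unknown systems using weighted regressions and randomization. Their optimal controllers solve Riccati equations and stabilize the state. We know of no earlier convergence theorem for SP-learning along nonstationary optimal paths.

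We also borrow methods. Our Lyapunov function is of the kind used by Solo (1979), and our gain condition is a relative of the positive real condition of Ljung (1977). The belief error turns out to follow a temporal difference recursion, like the filter of Choi and Van Roy (2006). That such recursions are stabilized by sampling along the actual path is an insight of Tsitsiklis and Van Roy (1997). Lai and Wei (1983) show that leverage vanishes in nonexplosive autoregressions, and we need a version of this fact under feedback. Restarts with expanding bounds go back to Chen and Zhu (1986).

Section 2 presents the learning rule and the main result. Section 3 treats estimated transitions and ordinary least squares. Section 4 gives an example and Section 5 concludes. The Appendix, Section 6, contains the proofs.

## 2 Learning to optimize

### 2.1 The quadratic regulator

Given $x_0\in\mathbb R^n$ and $0<\beta<1$, the problem is

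$$\max\ -\mathbb E\sum_{t\ge0}\beta^t\,(x_t'Rx_t+u_t'Qu_t+2x_t'Wu_t)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+C\varepsilon_{t+1}.$$

The shocks $\varepsilon_t\in\mathbb R^q$ are i.i.d., with mean zero and identity covariance. Let $\hat R=R-WQ^{-1}W'$, $\hat A=\sqrt\beta\,(A-BQ^{-1}W')$ and $\hat B=\sqrt\beta\,B$. The assumptions of EM are these.

**LQ.1:** $Q$ is symmetric positive definite and $\hat R$ is symmetric positive semi-definite.

**LQ.2:** $(\hat A,\hat B)$ is stabilizable.

**LQ.3:** $(\hat A,\hat R)$ is observable.

Write $\rho(\cdot)$ for the spectral radius. The following result is standard; see Lancaster and Rodman (1995).

**Theorem 1** *Under LQ.1–LQ.3 there is a symmetric matrix $P$, with $Q+\beta B'PB$ positive definite, such that*

$$F=-(Q+\beta B'PB)^{-1}(\beta B'PA+W'),\qquad P=R+\beta A'PA+F'(\beta B'PA+W'),\tag{1}$$

*and such that $\Omega=A+BF$ satisfies $\rho(\Omega)<\beta^{-1/2}$. The rule $u_t=Fx_t$ is optimal.*

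Our proofs use LQ.1–LQ.3 only through the existence of such a $P$. The optimal shadow price of the state is $H^*x_t$, where $H^*=-2P$. We write $v_t=u_t-Fx_t$ for the decision error. It costs the agent $v_t'(Q+\beta B'PB)v_t$ in date $t$ value.

A regression can identify $H^*$ only if the state varies in every direction. When we claim convergence of beliefs, we therefore add the following condition.

**LQ.4:** The state is $x_t=(d_t',k_t')'$. The block $d_t$, which may be absent, obeys $d_{t+1}=A_dd_t$, and the smallest eigenvalue of $\sum_{i<t}d_id_i'$ tends to infinity. The columns of $C,\Omega C,\dots,\Omega^{n-1}C$ span the vectors of the form $(0,k')'$.

Thus $d_t$ may contain a constant, seasonals and polynomial trends, and $C$ may have low rank.

### 2.2 Bounded optimality

The agent knows $A$ and $B$, and believes that the shadow price of a state $x$ is $H_tx$. Her forecast of tomorrow's state is $y_t=Ax_t+Bu_t$. As in EM, she chooses $u_t$ and imputes a price $\lambda_t$ to today's state according to

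$$0=-2W'x_t-2Qu_t+\beta B'H_ty_t,\tag{2}$$

$$\lambda_t=-2Rx_t-2Wu_t+\beta A'H_ty_t.\tag{3}$$

Equation (2) determines $u_t$ unless $2Q-\beta B'H_tB$ is singular, an event we call a *breakdown*.

Her regression depends on a growth bound $g$ and a gain $\kappa$ such that

$$\max\{1,\rho(\Omega)\}<g<\beta^{-1/2},\qquad \mu:=\kappa(1-\beta g^2)-\tfrac12>0.\tag{4}$$

Such numbers exist for every problem, by Theorem 1. If $\rho(\Omega)\le1$, any $\kappa$ with $2\kappa(1-\beta)>1$ is admissible for $g$ near one. A natural choice is $\kappa=1/(1-\beta g^2)$, which capitalizes each surprise as a growing perpetuity. We put $\eta=\mu/(48\kappa^2)$.

Start from $H_0$, $S_0=sI$ and $w_0=1$, where $s>0$, and fix a tolerance $\delta>0$. The *leverage* of the date $t$ observation is $\ell_t=w_tx_t'S_t^{-1}x_t$. The updating rule is

$$\begin{aligned}
S_{t+1}&=S_t+w_tx_tx_t',\\
H_{t+1}&=H_t+\kappa w_t(\lambda_t-H_tx_t)x_t'S_{t+1}^{-1},\\
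w_{t+1}&=w_t/g^2\ \text{ if }\ell_t>\delta,\qquad w_{t+1}=w_t\ \text{ otherwise.}
\end{aligned}\tag{5}$$

With $\kappa=1$ and $w_t\equiv1$, this is recursive least squares, the regression used by EM.

We say that the agent *learns to optimize* along a path if the following three statements hold.

**(L1)** $H_t$ is bounded and
$$\sum_t\frac{|u_t-Fx_t|^2}{1+\max_{i\le t}|x_i|^2}<\infty.$$

**(L2)** If $\rho(\Omega)\le1$, then $w_t$ is eventually constant and $\sum_t|u_t-Fx_t|^2<\infty$.

**(L3)** If $\rho(\Omega)\le1$ and LQ.4 holds, then $\operatorname{eig}_{\min}S_t\to\infty$ and $\|H_t-H^*\|=O\big((\operatorname{eig}_{\min}S_t)^{-1/2}\big)$. When $d_t$ is absent, this rate is $O(t^{-1/2})$.

Our first result involves no projection or restart.

**Proposition 2** *Assume LQ.1–LQ.3 and (4), and let the agent follow (2), (3) and (5).*

*(a) For all $H_0,x_0,s$ and $\delta$, she learns to optimize almost surely on the event that there is no breakdown and $\limsup\ell_t<\eta$.*

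*(b) There are constants $K,\delta_0>0$ such that, for $\delta\le\delta_0$,*

$$\Pr(\text{no breakdown, and }\ell_t\le\eta/2\text{ for all }t)\ \ge\ 1-K\|H_0-H^*\|^2-o(1).$$

*The last term vanishes as $s/(1+|x_0|^2)\to\infty$, uniformly in $H_0$ and $\delta$.*

Part (a) is global, and it does not assume that beliefs or states stay bounded. It says that an agent who is failing to learn will notice: either she cannot decide, or single observations keep dominating her sample.

This suggests that she divide her life into runs $j=1,2,\dots$. If run $j$ begins at state $x$, she applies (5) afresh with

$$s=2j(1+|x|^2)/\eta,\qquad \delta=\eta/(4j).$$

The run ends at the first breakdown or the first date with $\ell_t>\eta/2$. The next run begins at that same date, before she acts. The first run starts from an arbitrary belief, and later runs start from independent draws from a distribution $\nu$. Our main result is the following.

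**Proposition 3** *Assume LQ.1–LQ.3 and (4), and let the agent know $A$ and $B$. There is a neighborhood $\mathcal U$ of $H^*$ with the following property. If $\nu(\mathcal U)>0$, then from every initial belief and state, almost surely, she restarts finitely often and learns to optimize.*

A standard normal $\nu$ therefore works for every problem. A $\nu$ concentrated near $H^*$, which is the information a projection facility uses, works as well. When $\rho(\Omega)>1$ we claim (L1) only. Beliefs about slowly growing directions may then remain wrong, but their effect on decisions is negligible relative to the state.

## 3 Estimated transitions and ordinary least squares

### 3.1 Learning the transition law

Call the problem *stationary* if LQ.4 holds with $d_t\equiv1$ or $d_t$ absent, and the block of $\Omega$ acting on $k_t$ has spectral radius below one. Suppose that the agent uses estimates $(A_t,B_t)$ in place of $(A,B)$ in her forecast and in (2)–(3). Write her resulting decision as $u_t=F_tx_t$. We consider two cases.

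- **$B$ is known.** She regresses $x_{t+1}-Bu_t$ on $\phi_t=x_t$.
- **$B$ is unknown.** The control applied is $u_t+\zeta_{t+1}$. The $\zeta_t$ are i.i.d. and independent of the shocks, with mean zero and a finite positive definite covariance, which may be arbitrarily small. She regresses $x_{t+1}$ on $\phi_t=(x_t',(u_t+\zeta_{t+1})')'$.

The perturbation is a standard device (Chen and Guo 1991). EM use none, but their argument inverts the limiting moment matrix of $(x_t,u_t)$, which is singular when $u_t=Fx_t$.

The transition regression is recursive least squares, with moment matrix $\hat S_t=sI+\sum_{i<t}\phi_i\phi_i'$ and dates counted from the start of the run. The price regression is (5) with $w_t\equiv1$. Run $j$ now also ends if $\|F_t\|>j$, or if an eigenvalue of $\hat S_t/(s+t)$ leaves $[1/j,j]$. At a restart, all estimated coefficients are drawn from $\nu$.

**Proposition 4** *Assume LQ.1–LQ.3 and (4), and let the problem be stationary. In either case above, there is a neighborhood $\mathcal U$ of the true coefficients with the following property. If $\nu(\mathcal U)>0$, then from every initial condition, almost surely, restarts are finite in number and*

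$$\|H_t-H^*\|+\|A_t-A\|+\|B_t-B\|=O(t^{-b})\quad\text{for every }b<1/2.$$

### 3.2 Why enlarge the gain?

For problems without explosive roots, our results require $2\kappa(1-\beta)>1$. They fail when this inequality is reversed.

**Proposition 5** *Let $\kappa>0$, $n\ge2$ and $2\kappa(1-\beta)<1-1/n$. There is a problem with $n$ states, satisfying LQ.1–LQ.4 and $\rho(\Omega)=1$, with the following property. Under (5) with $w_t\equiv1$ and $s$ large, leverage tends to zero. Yet at each date, the beliefs from which $H_t$ subsequently stays bounded lie in a proper affine subspace.*

For ordinary least squares, such a problem exists whenever $\beta>1/2$. If $\beta>3/4$, a constant and a linear trend suffice. A facility that resets beliefs when they leave a neighborhood of $H^*$ can deliver convergence only by placing them in a Lebesgue null set. So the stationarity used in EM's proof cannot simply be dropped. The state in our example is exogenous, and what diverges is the agent's valuation of it.

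## 4 SP-learning in a Crusoe economy

Take EM's Crusoe economy with a single vintage of trees and no disutility of work:

$$\max\ -\mathbb E\sum\beta^t(c_t-b^*)^2\quad\text{s.t.}\quad k_{t+1}=A_1k_t-c_t+\varepsilon_{t+1},\qquad \mathbb E\sum\beta^tk_t^2<\infty .$$

Assume $\beta A_1^2>1$. Put $x_t=(1,k_t)'$ and $\bar k=b^*/(A_1-1)$. Although LQ.3 fails, the form $x'Px=(A_1^2-1/\beta)(k-\bar k)^2$ solves (1). The eigenvalues of $\Omega$ are $1$ and $1/(\beta A_1)<\beta^{-1/2}$, and LQ.4 holds. Our results therefore apply.

If $\beta A_1>1$, the problem is stationary, and Crusoe can learn his technology together with his shadow prices. If $\beta A_1=1$, optimal consumption is the random walk of Hall (1978). Knowing his technology and following the rule of Proposition 3, Crusoe then learns the permanent income rule, at a finite total cost. If $\beta A_1<1$, the optimal stock moves away from $\bar k$ exponentially, and his consumption errors vanish relative to the largest magnitude the stock has reached.

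## 5 Conclusion

With a known transition law, a simple form of SP-learning succeeds in every standard quadratic regulator problem and from every initial belief. Success means vanishing relative errors under exponential growth, and finite total loss otherwise.

Some questions remain. We treat estimated transitions only in stationary problems. The tolerance $\eta$ is conservative, and a diffuse $\nu$ may require many restarts. It would be useful to have a restart rule that makes use of the runs that failed.

## 6 Appendix

Let $\mathcal F_t$ be the information at date $t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semi-definite order. Unless otherwise stated, $K$ is a constant that depends only on the problem, $g$ and $\kappa$; it may change from line to line. To keep the process defined after a breakdown, set $u_t=0$ and freeze $H_t$.

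Put $|x|_t=(x'S_t^{-1}x)^{1/2}$, with induced operator norm $\|\cdot\|_t$. Then $|x|_t$ is nonincreasing in $t$, $|x|_t\le|x|/\sqrt s$, and $S_{t+1}\preceq(1+\ell_t)S_t$.

### 6.1 Proof of Proposition 2

We first show that the belief error obeys a linear recursion along the realized path. We then construct a supermartingale and bound the leverage. Let $\tilde H_t=H_t-H^*$.

**Lemma 6** *Equations (2) and (3) imply*

$$\lambda_t-H^*x_t=\beta\Omega'\tilde H_ty_t,\qquad v_t=\tfrac\beta2(Q+\beta B'PB)^{-1}B'\tilde H_ty_t.$$

*Proof.* Add $F'$ times (2) to (3), and substitute $H_t=-2P+\tilde H_t$:

$$\lambda_t=-2(R+F'W'+\beta\Omega'PA)x_t-2(W+F'Q+\beta\Omega'PB)u_t+\beta\Omega'\tilde H_ty_t.$$

By (1), the first bracket is $P$ and the second is zero. The same substitution in (2) gives the second identity. ∎

Choose $L$ with $L'L=\sum_{i\ge0}g^{-2i}\Omega^i\Omega'^i$, so that $\|L\Omega'L^{-1}\|\le g$. Put $\gamma=\beta g^2$ and

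$$D_t=L\tilde H_t,\qquad X_t=\sqrt{w_t}\,x_t,\qquad Y_t=\sqrt{w_{t+1}}\,y_t,$$

$$e_t=D_tX_t,\qquad f_t=D_tY_t,\qquad z_t=\sqrt{w_t}\,L(\lambda_t-H^*x_t).$$

Since $w_t\le g^2w_{t+1}$, Lemma 6 and (5) give

$$D_{t+1}=D_t+\kappa(z_t-e_t)X_t'S_{t+1}^{-1},\qquad |z_t|\le\gamma|f_t|,\qquad \sqrt{w_{t+1}}\,|v_t|\le K|f_t|.\tag{6}$$

The weighted state satisfies

$$X_{t+1}=Y_t+\sqrt{w_{t+1}}\,C\varepsilon_{t+1}=\sqrt{w_{t+1}/w_t}\;\Omega X_t+\xi_{t+1},\qquad \xi_{t+1}:=\sqrt{w_{t+1}}\,(Bv_t+C\varepsilon_{t+1}).\tag{7}$$

Note that $D_{t+1}$, $S_{t+1}$ and $w_{t+1}$ are $\mathcal F_t$-measurable. With $a=\kappa-\frac12>0$, define

$$V_t=\operatorname{tr}(D_tS_tD_t'),\qquad U_t=(V_t-a|e_t|^2)_+,\qquad \sigma_t=w_{t+1}\operatorname{tr}(C'S_{t+1}^{-1}C).$$

We have $|D_tx|^2\le V_t|x|_t^2$ for every $x$, and $a\eta\le\kappa\eta\le1/48$. Hence

$$\ell_t\le\eta\quad\Longrightarrow\quad U_t=V_t-a|e_t|^2\ge V_t/2.\tag{8}$$

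Call date $t$ *regular* if there is no breakdown and $\ell_t$, $|Y_t|_{t+1}^2$ and $\sigma_t$ are all at most $\eta$. This event belongs to $\mathcal F_t$. The next lemma allows an extra error $r_t$, which is zero until Section 6.3.

**Lemma 7** *Suppose $D_t$ obeys the recursion in (6), with $|z_t|\le\gamma|f_t|+r_t$ and $r_t\ge0$ adapted. At regular dates,*

$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t-\tfrac\mu2(|e_t|^2+|f_t|^2)+Kr_t^2.$$

*Proof.* Drop the subscript $t$, and put $\Phi=|e|^2+|f|^2+r^2$. Then $|z-e|^2\le3\Phi$. Expanding the trace gives

$$V_{t+1}=V+|e|^2+2\kappa e'(z-e)+\kappa^2\frac{\ell}{1+\ell}|z-e|^2.$$

Now $2e'z\le\gamma(|e|^2+|f|^2)+2|e|r$. Also $2\kappa-1-\kappa\gamma=a+\mu$ and $\kappa\gamma=a-\mu$. Therefore

$$V_{t+1}-a|f|^2\le U-\mu(|e|^2+|f|^2)+2\kappa|e|r+3\kappa^2\eta\Phi.\tag{9}$$

Let $\bar f=D_{t+1}Y$. Then $|\bar f-f|\le\kappa\eta|z-e|$, so

$$a(|f|^2-|\bar f|^2)\le2a|f|\,|\bar f-f|\le4\kappa^2\eta\Phi,\qquad |\bar f|^2\le2\Phi.\tag{10}$$

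Put $G=V_{t+1}-a|\bar f|^2$, which is at least $V_{t+1}/2$ by regularity. Put $m=a\sqrt{w_{t+1}}\,\bar f'D_{t+1}C\varepsilon_{t+1}$. Given $\mathcal F_t$, the variable $m$ has mean zero and variance at most $a^2|\bar f|^2V_{t+1}\sigma$. If $G>0$, then (7) gives

$$U_{t+1}\le(G-2m)_+\le(G-m)^2/G.$$

It follows that

$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le G+2a^2\eta|\bar f|^2\le G+4\kappa^2\eta\Phi.\tag{11}$$

If $G=0$, then $V_{t+1}=0$ and (11) is trivial.

Combine (9)–(11). The terms in $\Phi$ total at most $12\kappa^2\eta\Phi=\mu\Phi/4$. Finally, $2\kappa|e|r\le\mu|e|^2/4+4\kappa^2r^2/\mu$. ∎

The next lemma controls the shocks and the matrix $\Omega$ in the norms $|\cdot|_t$, however ill conditioned $S_t$ becomes.

**Lemma 8** *There is a finite random variable $Z\ge0$ with the following properties. Its tail $\Pr(Z>z)$ is bounded by a function that vanishes as $z\to\infty$ and depends only on the law of the shocks. If $Z\le\Lambda s$ and $\ell_i\le\Lambda$ for all $i\le t$, then*

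$$\sigma_t\le K_\Lambda/(s+t).\tag{12}$$

*If also $\sum_{i<t}w_{i+1}|v_i|^2\le\Lambda s$, then for every real polynomial $\pi$,*

$$\|\pi(\Omega)\|_{t+1}\le K_\Lambda\|\pi(\Omega)\|.\tag{13}$$

*Here $K_\Lambda$ depends only on $\Lambda$, $g$ and the problem.*

*Proof.* There are $\alpha,p>0$ such that $\Pr(|b+\omega'\varepsilon_1|\ge\alpha)\ge p$ for all real $b$ and all unit vectors $\omega$. Otherwise $b_i+\omega_i'\varepsilon_1\to0$ in probability along a sequence with $\omega_i\to\omega$. Then $\omega'\varepsilon_1$ would be constant, although its variance is one.

Fix a nonzero column $c$ of $C$. For $t\ge1$, let $\psi_t=S_t^{-1}c/|c|_t^2$, and let $I_t$ be the indicator of $|\psi_t'x_t|\ge\alpha$. The vector $\psi_t$ is $\mathcal F_{t-1}$-measurable, and $\psi_t'c=1$ implies $|C'\psi_t|\ge1$. Thus $\mathbb E[I_t\mid\mathcal F_{t-1}]\ge p$. Since $1-e^{-1}>1/2$, the process $\exp\sum_{i=1}^t(p/2-I_i)$ is a supermartingale. Hence $\sup_{t\ge0}\sum_{i=1}^t(p/2-I_i)$ exceeds $z$ with probability at most $e^{-z}$.

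Let $Z$ be the largest of these suprema, over the columns, and of $\sup_{t\ge0}\sum_{i=1}^t(|\varepsilon_i|^2-q-1)$. The last supremum is finite by the strong law. This proves the claim about the tail.

Put $T_t=\sum_{i=1}^tw_i$. The weights are nonincreasing and at most one, so summation by parts gives

$$\sum_{i=1}^tw_iI_i\ge\tfrac p2T_t-Z,\qquad\sum_{i=1}^tw_i|\varepsilon_i|^2\le(q+1)T_t+Z.\tag{14}$$

The rank one inversion formula reads $|c|_{i+1}^2=|c|_i^2-w_i(c'S_i^{-1}x_i)^2/(1+\ell_i)$. It implies

$$|c|_{i+1}^{-2}-|c|_i^{-2}\ge\frac{w_i(\psi_i'x_i)^2}{1+\ell_i}\ge\frac{\alpha^2w_iI_i}{1+\Lambda}.$$

Summing, we find

$$|c|_{t+1}^{-2}\ge\frac s{|c|^2}+\frac{\alpha^2}{1+\Lambda}\Big(\tfrac p2T_t-\Lambda s\Big)_+\ge\frac{s+T_t}{K_\Lambda}.$$

Therefore $\operatorname{tr}(C'S_{t+1}^{-1}C)\le K_\Lambda/(s+T_t)$. Since $s+T_t\ge w_{t+1}(s+t)$, this proves (12). It also shows that $(s+T_t)CC'\preceq K_\Lambda S_{t+1}$.

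Now use (7) to express $\Omega X_i$ for $i<t$. Together with (14), this gives

$$\Omega S_t\Omega'\preceq s\Omega\Omega'+3g^2\Big(S_{t+1}+\|B\|^2\sum_{i<t}w_{i+1}|v_i|^2\,I+\sum_{i=1}^tw_i|\varepsilon_i|^2\,CC'\Big)\preceq K_\Lambda S_{t+1}.$$

Since $S_{t+1}\preceq(1+\Lambda)S_t$, we obtain $\|\Omega\|_{t+1}=\|S_{t+1}^{-1/2}\Omega S_{t+1}^{1/2}\|\le K_\Lambda$. The polynomials in $\Omega$ form a finite dimensional space with a basis consisting of powers of $\Omega$. The coordinates of $\pi(\Omega)$ in that basis are at most $K\|\pi(\Omega)\|$, and (13) follows. ∎

**Proof of part (a).** Work on the stated event. Leverage is bounded there, so (12), with a random $\Lambda$, gives $\sigma_t=O(1/t)$. Finite variance gives $|\varepsilon_t|^2/t\to0$ almost surely. By (7),

$$|Y_t|_{t+1}\le\sqrt{\ell_{t+1}}+\sqrt{\sigma_t}\,|\varepsilon_{t+1}|.$$

Hence all sufficiently late dates are regular.

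For a fixed $t_0$, let $\tau$ be the first irregular date from $t_0$ on. By Lemma 7,

$$M_t=U_{t\wedge\tau}+\tfrac\mu2\sum_{t_0\le i<t\wedge\tau}|f_i|^2\tag{15}$$

is, conditionally on $\mathcal F_{t_0}$, a nonnegative supermartingale. It is therefore almost surely bounded. Taking the union over $t_0$ and using (6) and (8), we find that almost surely on our event

$$\sup_tV_t<\infty,\qquad\sum_tw_{t+1}|v_t|^2<\infty.\tag{16}$$

*(L1).* Beliefs are bounded because $\|D_t\|^2\le V_t/s$. If $w_{t+1}<1$, let $i\le t$ be the last date with $\ell_i>\delta$. Then $w_{t+1}=w_i/g^2$ and $\delta<w_i|x_i|^2/s$. So in every case

$$w_{t+1}\ge\frac{\min\{1,\delta s/g^2\}}{1+\max_{i\le t}|x_i|^2},$$

and (L1) follows from (16).

*(L2).* Let $\rho(\Omega)\le1$. We show that $\ell_t\to0$. By (16), the bound (13) holds for all $t$ with a random constant, and

$$|\xi_{t+1}|_{t+1}\le\|B\|\sqrt{w_{t+1}/s}\,|v_t|+\sqrt{\sigma_t}\,|\varepsilon_{t+1}|\to0.\tag{17}$$

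Let $\chi(z)=\det(I-z\Omega)$ and $0<b<1$. On the closed unit disc we have $|1-z|/|1-bz|\le2/(1+b)$, and hence $|\chi(z)/\chi(bz)|\le(2/(1+b))^n$. The Taylor series of $1/\chi(bz)$ converges uniformly there.

Fix $\iota>0$, take $b$ near one, and multiply $\chi$ by a long partial sum of this series. We obtain a real polynomial $\pi(z)=1-\sum_{i=1}^Nc_iz^i$, divisible by $\chi$, with $|\pi|^2\le1+\iota^2$ on the unit circle. By Parseval's identity, $\sum c_i^2\le\iota^2$.

The adjugate formula gives $\pi(z)I=\Theta(z)(I-z\Omega)$, where $\Theta(z)=\sum_i\Theta_iz^i$ is a finite sum and each $\Theta_i$ is a polynomial in $\Omega$. Thus for large $t$,

$$x_t=\sum_{i=1}^Nc_ix_{t-i}+\sum_i\Theta_i\,\xi_{t-i}/\sqrt{w_{t-i}}.$$

Since $\sum_{i=1}^NX_{t-i}X_{t-i}'\preceq S_t$, we have $|\sum_{i=1}^N a_iX_{t-i}|_t^2\le\sum a_i^2$ for all scalars $a_i$. Multiply the last display by $\sqrt{w_t}$ and use $w_t\le w_{t-i}$:

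$$\sqrt{\ell_t}\le\iota+\sum_i\|\Theta_i\|_t\,|\xi_{t-i}|_{t-i}=\iota+o(1).$$

So $\ell_t\to0$. The weights are then eventually constant, and (16) gives (L2).

*(L3).* By (16), $\|\tilde H_t\|^2=O(1/\operatorname{eig}_{\min}S_t)$. The weights are eventually constant, so (12), (13) and LQ.4 give $|x|_t^2=O(1/t)$ for each $x=(0,k')'$. This settles the case in which $d_t$ is absent.

In general, suppose that $\operatorname{eig}_{\min}S_t$ stays bounded. By monotonicity and compactness, some unit vector $\omega$ has $\sup_t\omega'S_t\omega<\infty$. For $x=(0,k')'$ we get $(\omega'x)^2\le\omega'S_t\omega\,|x|_t^2\to0$. Hence $\omega=(\omega_d',0)'$ and $\sum_t(\omega_d'd_t)^2<\infty$, contrary to LQ.4. ∎

**Proof of part (b).** Let $\theta\in(0,1)$ be a small constant; no $K$ below depends on it. Take $\delta\le\delta_0:=\theta^2$ and $s\ge(1+|x_0|^2)/\theta^2$. Define $M_t$ by (15) with $t_0=0$, and consider the event

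$$Z\le s,\qquad|\varepsilon_t|^2\le\theta^2(s+t)\ \text{ for all }t\ge1,\qquad\sup_tM_t\le\theta^2s.\tag{18}$$

The first two conditions hold with probability tending to one as $s\to\infty$, uniformly in the initial data and $\delta$. By the maximal inequality, the third fails with probability at most $V_0/(\theta^2s)\le K\|\tilde H_0\|^2/\theta^2$. It remains to show that, on (18), every date is regular and $\ell_t\le\eta/2$.

We have $\ell_0\le\theta^2\le\eta/2$. Suppose that all dates before $t$ are regular and that $\ell_i\le\eta/2$ for $i\le t$. By (6), (8) and (18),

$$V_t\le2\theta^2s,\qquad\sum_{i<t}w_{i+1}|v_i|^2\le K\theta^2s.$$

Thus $\|\tilde H_t\|\le K\theta$, which excludes a breakdown at $t$ when $\theta$ is small. Lemma 8 applies with $\Lambda=1$. It gives $\sigma_t\le K\theta^2$ and, by the inequality in (17), $|\xi_i|_i\le K\theta$ for $1\le i\le t$.

Let $t_1$ be the last date up to $t$ with $\ell_{t_1}\le\theta^2$. For $t_1<i\le t$ we have $\ell_i>\delta$, so $w_{i+1}=w_i/g^2$. Iterating (7) yields

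$$Y_t=\sqrt{\frac{w_{t_1+1}}{w_{t_1}}}\,(\Omega/g)^{t-t_1}\Omega X_{t_1}+\sum_{i=t_1+1}^t(\Omega/g)^{t+1-i}\xi_i+\sqrt{w_{t+1}}\,Bv_t.$$

The norms $\|(\Omega/g)^i\|$ are summable. By (13), the first two terms therefore have $|\cdot|_{t+1}$-norm at most $K\theta$. The last term has norm at most

$$K|f_t|/\sqrt s\le K\sqrt{V_t/s}\;|Y_t|_t\le K\theta\,|Y_t|_{t+1}.$$

For small $\theta$ we conclude that $|Y_t|_{t+1}\le K\theta$. Then (12) and (18) give

$$\sqrt{\ell_{t+1}}\le|Y_t|_{t+1}+\sqrt{\sigma_t}\,|\varepsilon_{t+1}|\le K\theta.$$

Fix $\theta$ small enough, independently of $t$. Then date $t$ is regular and $\ell_{t+1}\le\eta/2$, which completes the induction. ∎

### 6.2 Proof of Proposition 3

Each run begins at a stopping time. Conditionally on the past and on its initial belief, it is a copy of the process in Proposition 2, followed until the run ends.

With $K$ from Proposition 2(b), let $\mathcal U=\{H:K\|H-H^*\|^2<1/4\}$. In run $j$ we have $s/(1+|x|^2)=2j/\eta$ and $\delta=\eta/(4j)$. Hence there is a deterministic $j_0$ such that each run $j\ge j_0$, if reached, lasts forever with conditional probability at least $\nu(\mathcal U)/2$. So the number of runs is almost surely finite.

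The last run has no breakdown and satisfies $\ell_t\le\eta/2$ throughout. Proposition 2(a) applies to it, since LQ.4 is unaffected by dropping finitely many dates. The earlier dates do not affect (L1)–(L3). ∎

### 6.3 Proof of Proposition 4

Let $\Delta_t$ be the error in the estimated transition coefficients. Within a run,

$$\Delta_t=\Big(s\Delta_0+\sum_{i<t}C\varepsilon_{i+1}\phi_i'\Big)\hat S_t^{-1}.\tag{19}$$

Keep $y_t=Ax_t+Bu_t$, and write $\hat y_t=A_tx_t+B_tu_t$. The computation in Lemma 6 now gives

$$\lambda_t-H^*x_t=\beta\Omega'\tilde H_ty_t+\beta\Omega'H_t(\hat y_t-y_t)+\beta(A_t+B_tF-\Omega)'H_t\hat y_t.$$

So Lemma 7 applies with

$$r_t=K\|\Delta_t\|(1+\|\Delta_t\|)\,\|H_t\|\,(|x_t|+|u_t|).\tag{20}$$

If the control is perturbed, we include $B\zeta_{t+1}$ in the shock in that lemma and in $\sigma_t$. As in Section 6.2, it suffices to prove two claims.

**Step 1: an endless run converges at the stated rate.** In such a run, the eigenvalues of $\hat S_t$ are of exact order $t$. So are those of its principal submatrix $S_t$. Also $|u_t|=O(|x_t|)$ and $\sum_{i<t}|x_i|^2=O(t)$. Thus $\sigma_t=O(1/t)$, and late dates are regular as before.

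Fix $0<b<b_1<1/2$. The martingale $\sum_iC\varepsilon_{i+1}\phi_i'(i+1)^{b_1-1}$ has summable conditional variances, so it converges. Kronecker's lemma and (19) give $\|\Delta_t\|=O(t^{-b_1})$.

At regular dates, $\|H_t\|^2\le K(1+U_t/\operatorname{eig}_{\min}S_t)$. Lemma 7 and (20) then give

$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le(1+h_t/\operatorname{eig}_{\min}S_t)\,U_t+h_t,$$

where $h_t\ge0$ is adapted and $h_t=O(t^{-2b_1}|x_t|^2)$ on an endless run. Summation by parts shows that $\sum h_t/t$ and $\sum h_tt^{2b-1}$ are finite.

We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E[N_{t+1}\mid\mathcal F_t]\le(1+a_t)N_t+c_t$, then $N_t$ has a finite limit almost surely on $\{\sum(a_t+c_t)<\infty\}$. Apply it to $U_t/t^{1-2b}$, stopped at the first irregular date from $t_0$ on, and take the union over $t_0$. We get $V_t=O(t^{1-2b})$, and hence $\|\tilde H_t\|=O(t^{-b})$.

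**Step 2: for large $j$, a run that starts near the truth is endless with probability at least $1/2$.** Consider the process without restarts. "With high probability" will mean with probability tending to one as $s/(1+|x_0|^2)\to\infty$.

Let $x_t^*$ and $\phi_t^*$ be generated by the rule $F$, from the same initial state, shocks and perturbations. By stationarity, the sample second moments of $\phi_t^*$ converge almost surely to a positive definite matrix, and $|x_t^*|^2/t\to0$. The initial state contributes a transient whose sum of squares is $O(1+|x_0|^2)$. Hence there is a constant $K_0$ such that, for each $\theta>0$, with high probability

$$K_0^{-1}(s+t)I\preceq sI+\sum_{i<t}\phi_i^*\phi_i^{*\prime}\preceq K_0(s+t)I,\qquad|x_t^*|^2\le\theta^2(s+t)\quad\text{for all }t.$$

Let $\tau_1$ be the first date with $\|\tilde H_t\|+\|\Delta_t\|>h$, where $h$ is a small constant. Before $\tau_1$ there is no breakdown, and $\|F_t-F\|\le Kh$. The difference $x_t-x_t^*$ has no $d$-component and satisfies

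$$x_{t+1}-x_{t+1}^*=\Omega(x_t-x_t^*)+B(F_t-F)x_t.$$

The $k$-block of $\Omega$ is stable. So for small $h$ and $t\le\tau_1$, we have $\sum_{i\le t}|x_i-x_i^*|^2\le Kh^2\sum_{i<t}|x_i^*|^2$. The same holds with maxima in place of sums. Fix $h$ small. Then with high probability, for all $t\le\tau_1$,

$$(2K_0)^{-1}(s+t)I\preceq\hat S_t\preceq2K_0(s+t)I,\qquad|x_t|^2\le4\theta^2(s+t).\tag{21}$$

Fix $\theta$ small and let $j$ be large. At a date $t\le\tau_1$, (21) gives $\ell_t\le\eta/2$. If $t<\tau_1$, it also implies that the date is regular and triggers no restart.

The same comparison gives $\mathbb E\sum_{i<t\wedge\tau_1}|\phi_i|^2\le K(s+t)$. So the martingale $\sum_{i<t\wedge\tau_1}C\varepsilon_{i+1}\phi_i'(s+i)^{-2/3}$ has second moment at most $Ks^{-1/3}$. By Doob's inequality, its norm stays below one with high probability. Summation by parts, (19) and (21) then give, for $t\le\tau_1$,

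$$\|\Delta_t\|\le K\Big(\frac{s\|\Delta_0\|}{s+t}+(s+t)^{-1/3}\Big).\tag{22}$$

Let $\tau$ be the earlier of $\tau_1$ and the first date at which (21) or (22) fails. Before $\tau$ we have $r_t\le K\|\Delta_t\|\,|x_t|$. Another summation by parts gives

$$\sum_{t<\tau}\frac{r_t^2}{s+t}\le K\big(\|\Delta_0\|^2+s^{-2/3}\big).$$

By Lemma 7 and the maximal inequality, for any $c>0$,

$$\Pr\Big(\sup_{t\le\tau}\frac{U_t}{s+t}>c\Big)\le\frac Kc\big(\|\tilde H_0\|^2+\|\Delta_0\|^2+s^{-2/3}\big).\tag{23}$$

Choose $c$ so that $U_t\le c(s+t)$, together with (8) and (21), implies $\|\tilde H_t\|\le h/2$. Then choose $\mathcal U$ small and $j$ large, so that (22) implies $\|\Delta_t\|\le h/2$ and the right side of (23) is below $1/4$.

With probability at least $1/2$, the bounds (21) and (22) hold through $\tau_1$ and the event in (23) does not occur. A finite $\tau_1$ would then contradict its own definition. So $\tau_1=\infty$ and the run is endless. ∎

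### 6.4 Proof of Proposition 5

Let $x_t=(1,t,\dots,t^{n-1})'$, with coordinates indexed from zero. Then $x_{t+1}=Ax_t$, where $A_{ij}=\binom ij$. Take $B=0$, $C=0$, $W=0$, $R=I$ and $Q=1$. Assumptions LQ.1–LQ.4 hold, and $\Omega=A$ has spectral radius one.

Let $b_t$ be the last row of $\tilde H_t$. The last unit vector is fixed by $A$, so Lemma 6 gives

$$b_{t+1}=b_t\big[I+\kappa(\beta x_{t+1}-x_t)x_t'S_{t+1}^{-1}\big].\tag{24}$$

Put $N_t=\operatorname{diag}(1,t,\dots,t^{n-1})$ and $J=\operatorname{diag}(0,\dots,n-1)$. Let $\mathcal H$ be the Hilbert matrix, with entries $1/(i+j+1)$, and let $\mathbf 1$ be the vector of ones. Then

$$S_{t+1}=tN_t\big(\mathcal H+O(1/t)\big)N_t.$$

In particular, $\ell_t=O(1/t)$. Each $\ell_t$ decreases to zero as $s$ grows, so $\sup_t\ell_t\to0$ as $s\to\infty$. The determinant of the bracket in (24) differs from one by at most $2\kappa\sup_t\ell_t$. For large $s$, every bracket is therefore invertible.

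Let $a_t=b_tN_t$, $\alpha=\kappa(1-\beta)$ and $h=\mathcal H^{-1}\mathbf 1$. For $t\ge1$, equation (24) becomes

$$a_{t+1}=a_t\big[I+\mathcal G/t+O(t^{-2})\big],\qquad\mathcal G=J-\alpha\mathbf 1h'.\tag{25}$$

To compute $h$, expand in partial fractions:

$$\prod_{j=0}^{n-1}\frac{z+j+1}{z-j}=1+\sum_{j=0}^{n-1}\frac{\bar h_j}{z-j}.$$

Evaluating at $z=-i-1$ gives $\mathcal H\bar h=\mathbf 1$, so $\bar h=h$. Thus $h_0\ne0$, and the coefficient of $1/z$ at infinity gives $\sum_jh_j=n^2$. Hence

$$\operatorname{tr}\mathcal G=\frac{n(n-1)}2-\alpha n^2>0.$$

The determinant of the product of the brackets in (25) therefore diverges. So at each date, the rows $b$ that generate a bounded sequence $a_t$ form a proper subspace.

It remains to show that $a_t$ is bounded whenever $b_t$ is. No left eigenvector $a$ of $\mathcal G$ has a vanishing zeroth entry. If it did, the zeroth coordinate of the eigenvector equation would give $a\mathbf 1=0$. Then $a$ would be an eigenvector of $J$, with exactly one nonzero entry, which contradicts $a\mathbf 1=0$.

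It follows that $a\mapsto\max_{1\le u\le2}|(a\,u^{\mathcal G})_0|$ is a norm. Indeed, by analyticity its kernel is a $\mathcal G$-invariant subspace on which the zeroth entry vanishes, and such a subspace must be trivial.

The product of the brackets in (25) from $T$ to $t-1$ equals $(t/T)^{\mathcal G}+o(1)$, uniformly in $T\le t\le2T$. The rows $a_t$ and $b_t$ have the same zeroth entry. So for large $T$,

$$|a_T|\le K\max_{T\le t\le2T}|(b_t)_0|.$$

Bounded beliefs thus imply a bounded sequence $a_t$, which confines the last row of $\tilde H$ to a proper subspace. ∎
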